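# High Intrinsic Dimensionality Need Not Facilitate Query Attack: Exact Perturbation Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*— A nearest-neighbor ranking can be attacked by moving a data point or by moving the query. Under smoothness assumptions, both attacks are known to become arbitrarily cheap as the intrinsic dimensionality rises. We ask what dimensionality alone guarantees to the attacker. For each of the four scenarios of Amsaleg et al., we determine the critical relative perturbation: the least budget that succeeds, for most queries and most sample sizes, against every distribution of sufficiently high pointwise dimension. When a data point is moved, this budget is zero. When the query is moved so as to promote its k-th neighbor to first place, it is 1, the cost of moving onto that neighbor. When the query is moved so as to demote its nearest neighbor to rank k, it is $\sqrt{(k-\sqrt{k^2-k+1})/2}$. In particular, the critical budget for changing the nearest neighbor is $(\sqrt3-1)/2$. The upper bounds require no smoothness and are independent of the representational dimension. The lower bounds come from self-similar distributions that have the same dimension at every point of their support.**

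***Index Terms*— Adversarial attack, intrinsic dimensionality, nearest neighbor, hubness.**

## I. Introduction

Small perturbations of an input can change the output of a learning system [1], and high dimensionality is among the most common explanations offered [2]. For retrieval, Amsaleg *et al.* [3] made this explanation quantitative through the local intrinsic dimensionality (LID) [4]. They found that the relative perturbation needed to pass between expected ranks 1 and $k$ is about $(\ln k)/\mathrm{LID}$. Furon [5] later obtained the limiting distribution of this perturbation for the actual ranks in a random sample.

### A. From Target to Query

Four scenarios are distinguished in [3]. In *closer + target* and *farther + target*, a data point is moved and its rank is observed from a fixed location. In *closer + query* and *farther + query*, the data stay fixed and the query moves. The conclusion drawn there is that high dimensionality makes all four attacks cheap, whatever the data.

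The two perspectives use different information, however. The cost of moving a data point is determined by the distances from the query to its neighbors. The cost of moving the query also depends on their directions, which a distance distribution does not record. Both [3] and [5] pass from one perspective to the other by assuming that LID exists and varies continuously around the query.

We ask what remains without this assumption. If the attacker knows only that the data have high intrinsic dimension, what budget suffices?

### B. Contributions

We measure dimensionality by the pointwise dimension, which agrees with LID whenever LID exists. The *critical budget* of a scenario is the infimum of the relative perturbations whose failure rate tends to zero with increasing dimension, uniformly over all distributions (Definition 2). Table I gives its exact value in all four scenarios.

**TABLE I. Critical budgets, for each fixed $k\ge2$**

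| Scenario | Point moved | Change of rank | Critical budget |
|---|---|---|---|
| *closer + target* | data point | $k\to1$ | $0$ |
| *farther + target* | data point | $1\to k$ | $0$ |
| *closer + query* | query | $k\to1$ | $1$ |
| *farther + query* | query | $1\to k$ | $\theta_k$ |

Here

$$\theta_k=\sqrt{\frac{k-\sqrt{k^2-k+1}}{2}},\tag{1}$$

so that $\theta_2=(\sqrt3-1)/2\approx0.366$, $\theta_3\approx0.421$, and $\theta_k$ increases to $1/2$.

The last row is the main result. Its constant arises from a competition between two attacks. We show that a query can resist perturbation in high dimension only if its nearest neighbors form a tight cluster, and only if many queries attached to that cluster share a common direction. If the shared component is small, the attacker can cheaply cancel it. If it is large, the data contain points resembling the query, and the attacker can cheaply move toward those. The two costs balance at $\theta_k$.

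### C. Differences With Previous Studies

The closest results are those of [3] and [5]. Beyer *et al.* [6] and Pestov [7] call a query unstable when many points are almost as close to it as its nearest neighbor. Wang *et al.* [8] compute optimal query attacks on a given data set from distances to Voronoi cells. Cutler and Dawson [9] relate nearest-neighbor distances to pointwise dimension. The first two rows of Table I are an easy variation on that relation, included for comparison.

Our construction uses the observation of Radovanović *et al.* [10] that central points become hubs. Hubs have since been exploited in poisoning attacks [11], [12]. Ben-Tov *et al.* [13] link poisoning empirically to hubness and intrinsic dimension, and prove a dimensional bound for data uniform on a sphere.

The present work differs in that:

- its upper bound covers every distribution of high dimension, with no density, manifold, or regular variation assumed;
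- it shows that instability in the sense of [6] does not imply vulnerability to query perturbation;
- it identifies hubs as the mechanism that can protect a ranking from a moving query, and finds the exact limit of that protection.

### D. Structure of the Article

Section II defines the dimension and the perturbation costs. Section III proves the upper bounds, and Section IV constructs distributions that match them. Section V discusses the consequences for retrieval and classification.

## II. Background

### A. Intrinsic Dimensionality

Let $\mu$ be a Borel probability distribution on Euclidean space $\mathbb R^m$. Write $B(x,r)$ for the closed ball, and let $F_x(r)=\mu(B(x,r))$. The LID at $x$ is the limit of $rF_x'(r)/F_x(r)$ as $r\to0^+$ [4]. When it exists, l'Hôpital's rule shows that it equals the pointwise dimension [14], which is the limit of $\ln F_x(r)/\ln r$.

*Definition 1:* We write $\dim\mu\ge d$ if

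$$\liminf_{r\to0^+}\frac{\ln F_x(r)}{\ln r}\ge d\quad\text{for }\mu\text{-almost every }x.$$

We call $\mu$ *Ahlfors $d$-regular* if $F_x(r)/r^d$ lies between two positive constants, for all $x$ in the support and all $0<r\le1$.

Our upper bounds assume only the first property. Our examples have the second, much stronger one. We always take $d>0$, so that $\mu$ has no atoms and sampled points are almost surely distinct.

### B. Perturbation Costs

Draw a query $x$ and data points $x_1,x_2,\dots$ independently from $\mu$, and let $S_n=\{x_1,\dots,x_n\}$. For a data set $S$, let $z_1,z_2,\dots$ be its points in order of distance from $x$, with ties broken by index. Put $R_i=\|x-z_i\|$. For $z\in S$, let $\operatorname{rank}_y(z)$ be one plus the number of points of $S$ strictly closer to $y$ than $z$ is.

Fix $k\ge2$. As in [3], a perturbation is measured relative to the original distance between the query and the neighbor under attack. The optimal costs in the four scenarios, labeled by their initials, are

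$$\delta^{ct}=1-\frac{R_1}{R_k},\qquad \delta^{cq}=\frac{\inf\{\|y-x\|:\operatorname{rank}_y(z_k)=1\}}{R_k},$$

$$\delta^{ft}=\frac{R_k}{R_1}-1,\qquad \delta^{fq}=\frac{\inf\{\|y-x\|:\operatorname{rank}_y(z_1)\ge k\}}{R_1}.$$

Here $y$ ranges over all of $\mathbb R^m$. Taking $y=z_k$ shows that $\delta^{cq}\le1$.

For a general distribution the laws of these costs can oscillate with $n$, so we average over successive doublings of the sample size.

*Definition 2:* For a scenario $\star\in\{ct,ft,cq,fq\}$, the *failure rate* of a budget $\delta$ is

$$\Phi^\star(\mu,\delta)=\limsup_{T\to\infty}\frac1T\sum_{\log_2k\le t\le T}\Pr\big[\delta^\star>\delta\text{ for the data set }S_{2^t}\big].$$

The *critical budget* is the infimum of those $\delta>0$ for which

$$\lim_{d\to\infty}\ \sup_{m}\ \sup_{\dim\mu\ge d}\Phi^\star(\mu,\delta)=0.$$

## III. A Universal Perturbation Theorem

Throughout, we write

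$$\ell=k-1,\qquad \theta=\theta_k,\qquad \kappa(c)=\sqrt{c+(1-c)/\ell}.$$

By (1), we have $1/3<\theta<1/2$ and $\theta^4-k\theta^2+\ell/4=0$. This equation can be rewritten as

$$\frac{1/2-\theta^2}{\kappa(\theta^2)}=\theta.\tag{2}$$

### A. Margins and Rank

For distinct points $w$ and $p$, let $a=(p-w)/\|p-w\|$ be the *direction* of $p$ from $w$. The *margin* of $w$ over $p$ at a location $y$ is the signed distance from $y$ to their bisector:

$$M_y(w,p)=\frac{\|y-p\|^2-\|y-w\|^2}{2\|p-w\|}=\frac{\|p-w\|}{2}-\langle y-w,a\rangle.\tag{3}$$

It is negative exactly when $p$ is strictly closer to $y$ than $w$ is. The first lemma bounds the cost of crossing $\ell$ bisectors at once.

*Lemma 1:* Let $w,p_1,\dots,p_\ell$ be distinct data points. Suppose that the directions $a_i$ of the $p_i$ from $w$ have pairwise inner products at least $c\in[-1/(2\ell),1]$. Suppose also that $M_y(w,p_i)\le h$ for all $i$, where $h\ge0$. Then for every $\Delta>h/\kappa(c)$, some $y'$ at distance $\Delta$ from $y$ has $\operatorname{rank}_{y'}(w)\ge k$. Moreover, $1/\kappa(c)\le k$.

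*Proof:* Let $v=\sum_i\lambda_ia_i$ be the point of least norm in the convex hull of the $a_i$. Then

$$\|v\|^2\ge c+(1-c)\sum_i\lambda_i^2\ge\kappa(c)^2\ge\frac1{2\ell}\ge\frac1{k^2}.$$

Minimality gives $\langle v,a_i\rangle\ge\|v\|^2$ for every $i$. By (3), moving from $y$ to $y+\Delta v/\|v\|$ lowers every margin by at least $\Delta\kappa(c)>h$. ∎

We will also use the following standard fact.

**(R)** For every integer $q\ge1$ and every $\gamma>0$ there is an integer $K(q,\gamma)\ge q$, independent of $m$, with this property: among any $K(q,\gamma)$ vectors of norm at most 1, some $q$ have pairwise inner products at least $-\gamma$.

Indeed, expanding the squared norm of their sum shows that at most $1+1/\gamma$ such vectors can have all pairwise inner products below $-\gamma$. Ramsey's theorem then gives (R).

### B. Resistant Queries

Fix $\varepsilon\in(0,1)$, and let $\rho>0$ be sufficiently small in terms of $k$ and $\varepsilon$. Set

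$$K=K\big(\ell,1/(2\ell)\big),\qquad K'=K(k,\rho),\qquad Q=(3/\rho)^\ell.$$

We call the pair $(x,S)$ *resistant at radius $r$* if:

1) $(1-\rho^2)r<R_1\le r$;
2) $B(x,r)$ contains at least $2K+1$ points of $S$;
3) $\delta^{fq}>\theta+\varepsilon$.

The next lemma shows that the neighbors of a resistant query form a cluster. It also shows that the query has a large component along one of a few directions that can be read off the data alone.

*Lemma 2:* To every data set $S$ and every $w\in S$ one can assign a set $U(S,w)$ of at most $Q$ unit vectors, such that whenever $(x,S)$ is resistant at radius $r$:

1) fewer than $K$ points of $S\cap B(x,r)$ lie outside $B(z_1,\rho r)$;
2) $\langle x-z_1,u\rangle\ge\theta r$ for some $u\in U(S,z_1)$.

*Proof:* If $|S|\le K$, let $U(S,w)$ be empty. Otherwise, consider the $K$ points of $S\setminus\{w\}$ nearest to $w$. By (R), some $\ell$ of them have directions from $w$ with pairwise inner products at least $-1/(2\ell)$. Take the first such tuple $p_1,\dots,p_\ell$ in index order, and let $L$ be the span of their directions. Let $U(S,w)$ be a $\rho$-net of the unit sphere of $L$, of size at most $Q$. Using a fixed net in Gram–Schmidt coordinates makes this choice measurable.

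Now let $(x,S)$ be resistant. Rescale so that $r=1$, and put $w=z_1$. By (3), any $p\in B(x,1)\setminus B(w,\rho)$ satisfies

$$M_x(w,p)\le\frac{1-(1-\rho^2)^2}{2\rho}\le\rho.$$

If there were $K$ such data points, then (R) and Lemma 1 would give $\delta^{fq}\le k\rho/R_1<\theta$. This proves the first claim.

It follows that $B(w,\rho)$ contains at least $K$ data points other than $w$, and hence contains $p_1,\dots,p_\ell$. Let $v$ be the orthogonal projection of $x-w$ onto $L$. At the location $x-v$, the margin of $w$ over $p_i$ is $\|p_i-w\|/2\le\rho/2$. Lemma 1 therefore gives

$$(\theta+\varepsilon)(1-\rho^2)<\delta^{fq}R_1\le\|v\|+k\rho/2.$$

For small $\rho$ this implies $\|v\|\ge\theta+\rho$. Since $\|v\|\le1$, some $u$ in the net satisfies $\langle x-w,u\rangle=\langle v,u\rangle\ge\|v\|-\rho\ge\theta$. ∎

A resistant query thus lies in a *cap*

$$A(w,u,r)=\{p:\ (1-\rho^2)r<\|p-w\|\le r,\ \ \langle p-w,u\rangle\ge\theta r\}.$$

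Call a set of $k$ points of this cap *aligned* if any two of them, $p$ and $p'$, satisfy $\langle p-w,p'-w\rangle\ge(\theta^2-\rho)r^2$. Aligned sets are plentiful, and they provide the second attack.

*Lemma 3:* Let $A=A(w,u,r)$ be a cap.

1) In any finite set $P\subset A$, fewer than $K'$ points belong to no aligned subset of $P$.
2) If $x$ and $\ell$ points of $S$ form an aligned set, and $\|z_1-w\|\le2\rho r$, then $\delta^{fq}\le\theta+\varepsilon$.

*Proof:* Take $w=0$ and $r=1$. Given any $K'$ points of $A$, apply (R) to their components orthogonal to $u$. Their components along $u$ are all at least $\theta$, so the resulting $k$ points are aligned. This proves the first claim.

For the second, let $p_1,\dots,p_\ell$ be the data points in the aligned set. The vectors $x-z_1$ and $p_i-z_1$ have norms $1+O(\rho)$ and pairwise inner products at least $\theta^2-O(\rho)$. Hence the directions of the $p_i$ from $z_1$ have pairwise inner products at least $\theta^2-O(\rho)$, and (3) gives

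$$M_x(z_1,p_i)\le\tfrac12-\theta^2+O(\rho).$$

By Lemma 1 and (2), $\delta^{fq}\le\theta+O(\rho)\le\theta+\varepsilon$. ∎

### C. Effects of Dimensionality on the Failure Rate

We now follow a single query as the data set grows. Once the query has been resistant at some radius, it lies in a cap determined by the data seen so far. Later data points fill this cap and destroy the resistance. In high dimension, the nearest-neighbor distance stays near each radius for many doublings, and so most of these doublings cannot be resistant. The counting step uses exchangeability in the manner of Stone's lemma [15].

*Theorem 1:* For every $k\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C=C(k,\varepsilon)$ such that the following holds. For every $m$, every $d\ge2$, and every distribution $\mu$ on $\mathbb R^m$ with $\dim\mu\ge d$,

$$\Phi^{ct}(\mu,\varepsilon)\le\Phi^{ft}(\mu,\varepsilon)\le\frac Cd,\qquad\quad \Phi^{fq}(\mu,\theta_k+\varepsilon)\le\frac{C\ln d}{d}.$$

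*Proof:* The letter $C$ denotes constants that depend only on $k$ and $\varepsilon$. A *time* is an integer $t\in[\log_2k,T]$, and refers to the data set $S_{2^t}$.

*Step 1: Epochs.* For $j\in\mathbb Z$, put

$$r_j=(1-\rho^2)^j,\qquad\tau_j(p)=-\log_2F_p(r_j).$$

Let $2^{\sigma_j}$ and $2^{\sigma_j'}$ be the indices of the first and the $(2K+1)$-th data points to fall in $B(x,r_j)$. Conditionally on $x$, a union bound and Markov's inequality give, for $b>0$,

$$\Pr[\sigma_j\le\tau_j(x)-b]\le2^{-b},\qquad\Pr[\sigma_j'\ge\tau_j(x)+b]\le(2K+1)2^{-b}.$$

Since $\sigma_j\le\sigma_j'$, we obtain

$$\mathbb E|\sigma_j-\tau_j(x)|\le C,\qquad\mathbb E(\sigma_j'-\sigma_j)\le C.\tag{4}$$

*Epoch $j$* consists of the times $t$ with $\sigma_j\le t<\sigma_{j+1}$. These are the times at which $r_{j+1}<R_1\le r_j$.

Let $J=\lceil T/(\rho^2d)\rceil$, so that $\log_2(1/r_J)\ge T/(d\ln2)$. The dimension hypothesis gives $\liminf_{T\to\infty}\tau_J(x)/T\ge1/\ln2>1$ almost surely. With (4), this shows that $\Pr[\sigma_J\le T]\to0$. Also, $\sigma_0$ is almost surely finite. The expected number of times outside epochs $0,\dots,J-1$ is therefore $o(T)$.

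*Step 2: The target scenarios.* At most $\sigma_j'-\sigma_j+1$ times in epoch $j$ precede $\sigma_j'$. By (4), the expected number of such times in epochs $0,\dots,J-1$ is at most $CJ$. At every other time in epoch $j$, the ball $B(x,r_j)$ holds at least $2K+1\ge k$ data points, and so

$$\delta^{ct}\le\delta^{ft}\le\frac{\rho^2}{1-\rho^2}\le\varepsilon.$$

Since $J/T\to1/(\rho^2d)$, the first assertion follows.

Let $V_j$ be the number of times at which $(x,S_{2^t})$ is resistant at radius $r_j$. The same accounting gives

$$\Phi^{fq}(\mu,\theta+\varepsilon)\le\frac Cd+\limsup_{T\to\infty}\frac1T\sum_{j=0}^{J-1}\mathbb EV_j.\tag{5}$$

*Step 3: The nearest neighbor approximately determines the time.* Put $\bar\tau_j=\min(\tau_j,T)$, and let $h$ be the least integer with $r_{-h}\ge2$. Define

$$D_j=1+\bar\tau_{j+1}(x)-\bar\tau_{j-2h}(x)+|\sigma_j-\tau_j(x)|+|\sigma_{j+1}-\tau_{j+1}(x)|.$$

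The sequence $\bar\tau_j(x)$ is nondecreasing with values in $[0,T]$. Telescoping and (4) give

$$\sum_{j=0}^{J-1}\mathbb ED_j\le(2h+1)T+CJ.\tag{6}$$

Let $s$ be a time in epoch $j$, and let $w$ be the nearest neighbor at that time. Then

$$B(x,r_j)\subset B(w,r_{j-h})\subset B(x,r_{j-2h}),$$

and so $\bar\tau_{j-2h}(x)\le\bar\tau_{j-h}(w)\le\bar\tau_j(x)$. Combining this with $\sigma_j\le s\le\min(\sigma_{j+1},T)$ yields

$$|s-\bar\tau_{j-h}(w)|\le D_j.\tag{7}$$

*Step 4: Resistance does not persist.* Fix $j$, a real number $D\ge1$, and times $s<t$. Let $\mathcal E_{s,t}$ be the event that $D_j\le D$ and that the query is resistant at radius $r_j$ at both times.

For $i\le2^s$ and $u\in U(S_{2^s},x_i)$, consider the cap $A=A(x_i,u,r_j)$ and the set

$$P=\{x,\ x_{2^s+1},\dots,x_{2^t}\}.$$

Call a point of $P$ *isolated in $A$* if it lies in $A$ but belongs to no aligned subset of $P\cap A$. Conditionally on $x_1,\dots,x_{2^s}$, the cap is fixed and the points of $P$ are exchangeable. By Lemma 3, fewer than $K'$ of them are isolated. Thus $x$ is isolated in $A$ with conditional probability at most $K'/|P|\le K'2^{1-t}$.

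Suppose that $\mathcal E_{s,t}$ occurs, and let $x_i$ and $w'$ be the nearest neighbors at times $s$ and $t$. By Lemma 2, $x$ lies in $A(x_i,u,r_j)$ for some $u\in U(S_{2^s},x_i)$. The set $S_{2^s}\cap B(x,r_j)$ has at least $2K+1$ points. The first claim of Lemma 2, applied at both times, shows that one of them is within $\rho r_j$ of both $x_i$ and $w'$. Hence $\|w'-x_i\|\le2\rho r_j$.

Since $\delta^{fq}>\theta+\varepsilon$ at time $t$, the second claim of Lemma 3 forces $x$ to be isolated in this cap. Moreover, (7) gives $|s-\bar\tau_{j-h}(x_i)|\le D$, a condition that depends on $x_i$ alone. A union bound over $i$ and $u$ now yields

$$\Pr[\mathcal E_{s,t}]\le 2QK'\,2^{s-t}\,\mu\{w:|s-\bar\tau_{j-h}(w)|\le D\}.$$

Each $w$ satisfies the last condition for at most $2D+1$ integers $s$. If $V_j>g$ for an integer $g\ge1$, then two resistant times are at least $g$ apart. Summing over $s$ and over $t\ge s+g$ gives

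$$\Pr[V_j>g,\ D_j\le D]\le CD\,2^{-g}.\tag{8}$$

*Step 5: Summation.* Taking $D=2^{g/2}$ in (8), we find

$$\mathbb EV_j\le1+\sum_{g\ge1}\Big(C2^{-g/2}+\Pr[2\log_2D_j>g]\Big)\le C+2\,\mathbb E\log_2D_j.$$

By Jensen's inequality, (6), and $T/J\le d$,

$$\sum_{j=0}^{J-1}\mathbb EV_j\le CJ+2J\log_2(C+CT/J)\le CJ\ln d.$$

Substituting this into (5) completes the proof. ∎

## IV. Tightness of the Bounds

We first describe a configuration in which the two attacks of Section III cost the same. We then repeat it at every scale.

### A. A Resistant Configuration

Let $\gamma\in(0,1/100)$ be small, and let $d$ be large in terms of $\gamma$ and $k$. Constants implicit in $O(\gamma)$ are absolute. Set

$$N=\lceil\gamma^{-d}\rceil,\quad m=1+\lceil6\gamma^{-2}\ln N\rceil,\quad\lambda=\frac{\gamma^2}{\sqrt m},\quad\beta=\frac{\lambda^2}{N^2}.$$

Let $u,f_1,\dots,f_{m-1}$ be an orthonormal basis of $\mathbb R^m$. Choose unit vectors $\xi_1,\dots,\xi_N$ orthogonal to $u$, with $|\langle\xi_i,\xi_j\rangle|\le\gamma$ for $i\ne j$. Such vectors exist, because by Hoeffding's inequality a pair of normalized random sign vectors violates this condition with probability at most $2N^{-3}$.

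We use three kinds of closed balls, called *sites*:

- $N$ *bulk sites* of radius $5\gamma$, centered at the unit vectors $b_i=\theta u+\sqrt{1-\theta^2}\,\xi_i$;
- $N^2$ *axis sites* of radius $\beta$, centered at $-\lambda gN^{-2}u$ and ordered by $g=1,\dots,N^2$;
- $2(m-1)$ *guard sites* of radius $\beta$, centered at $-2\lambda u\pm\gamma\lambda f_i$.

The sites are pairwise disjoint and lie in $B(0,2)$. The axis and guard sites together form the *hub*, which lies in $B(0,3\lambda)$. Note that $\langle b_i,b_j\rangle=\theta^2+O(\gamma)$ for $i\neq j$. Let $\Omega=B(0,5)$.

*Lemma 4:* Let $x$ lie in a bulk site, and let $S$ be a data set whose points in $\Omega$ all lie in sites. Assume that:

1) the site of $x$ contains no data point;
2) no axis site contains two data points;
3) each guard site, and the union of the axis sites, contains at least $k$ data points.

Then $\delta^{ft}=O(\gamma)$ and $\delta^{cq}\ge1-O(\gamma)$. If in addition $k=2$, or no bulk site contains two data points, then $\delta^{fq}\ge\theta-O(\gamma)$.

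*Proof:* The distance from $x$ to a data point is $1+O(\gamma)$ in the hub, at least $\sqrt{3/2}-O(\gamma)$ in the bulk, and more than 3 outside $\Omega$.

Let $w$ lie in an axis site, and let $p$ lie in a later axis site or in a guard site. Consecutive axis centers are $\beta/\lambda$ apart, so the direction of $p$ from $w$ is $-u+O(\gamma)$. By (3),

$$M_x(w,p)\ge\theta-O(\gamma)>0.\tag{9}$$

Hence $z_1,\dots,z_k$ are the points of the first $k$ occupied axis sites, in order. In particular $R_1$ and $R_k$ are both $1+O(\gamma)$, which bounds $\delta^{ft}$.

*Closer.* Suppose that $\operatorname{rank}_y(z_k)<k$. Put $v=y-z_k$ and $\eta=\lambda(1+\|v\|)$. At least one of $z_1,\dots,z_{k-1}$, and at least one point in each guard site, fails to be strictly closer to $y$ than $z_k$ is. Each such point $p$ satisfies

$$\langle v,p-z_k\rangle\le\tfrac12\|p-z_k\|^2.\tag{10}$$

For the point among $z_1,\dots,z_{k-1}$, the vector $p-z_k$ is within $2\beta\le2\lambda h$ of $hu$, for some $h\in[\beta/\lambda,\lambda]$. Its norm is at most $2h$. Dividing (10) by $h$ gives $\langle v,u\rangle\le2\eta$.

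For the guard points, $p-z_k$ is within $2\lambda^2$ of $-h'u\pm\gamma\lambda f_i$, with a common $h'\in[\lambda,2\lambda]$. Its norm is at most $3\lambda$. Dividing (10) by $\lambda$, and using both signs, gives

$$\gamma|\langle v,f_i\rangle|\le5\eta+(h'/\lambda)\langle v,u\rangle.$$

The left side is nonnegative, so $\langle v,u\rangle\ge-5\eta$. The right side is at most $9\eta$. Every coordinate of $v$ is therefore at most $9\eta/\gamma$ in absolute value, and

$$\|v\|\le9\sqrt m\,\eta/\gamma=9\gamma(1+\|v\|).$$

Thus $\|v\|\le10\gamma$, and $\|y-x\|\ge R_k-10\gamma$.

*Farther.* Suppose that $p_1,\dots,p_\ell$ are strictly closer to $y$ than $z_1$ is, and let $a_i$ be their directions from $z_1$. Since $\theta<1/2$, we may assume that $\|y-x\|\le1/2$. All the $p_i$ then lie in $\Omega$. By (3),

$$\langle y-x,a_i\rangle>M_x(z_1,p_i).\tag{11}$$

If some $p_i$ lies in the hub, then (9) gives $\|y-x\|\ge\theta-O(\gamma)$.

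Otherwise $x,p_1,\dots,p_\ell$ lie in distinct bulk sites. Each $a_i$ is then within $O(\gamma)$ of the center of the site of $p_i$. Consequently each margin in (11) equals $1/2-\theta^2+O(\gamma)$, and the average of the $a_i$ has norm $\kappa(\theta^2)+O(\gamma)$. Averaging (11) over $i$ and using (2) again gives $\|y-x\|\ge\theta-O(\gamma)$. ∎

### B. Self-Similar Data

We rely on two classical results.

- *Self-similar distributions* [16], [17, Th. 4.14]. Suppose that finitely many contracting similarities $\phi$ map a closed ball to pairwise disjoint subsets of itself. Suppose also that the weights $\pi_\phi=(\text{ratio of }\phi)^d$ sum to 1. Then there is a unique distribution satisfying $\mu=\sum_\phi\pi_\phi\,\mu\circ\phi^{-1}$, and it is Ahlfors $d$-regular. It is the law of $\lim_i\phi_1\circ\dots\circ\phi_i(0)$, where the maps are drawn independently according to their weights.
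- *Blackwell's renewal theorem* [18, Ch. XI]. Consider independent, identically distributed positive steps with finite mean, not supported on the multiples of any one number. The expected number of their partial sums in $[t,t+h]$ tends, as $t\to\infty$, to $h$ divided by the mean.

*Theorem 2:* For every $k\ge2$ and $\varepsilon>0$ there are constants $C$ and $d_0$ with the following property. For every real $d\ge d_0$ there is a self-similar, Ahlfors $d$-regular distribution on $\mathbb R^m$, with $m\le Cd$, such that for all sufficiently large sample sizes $n$:

1) with probability at least $1-\varepsilon$, both target costs are at most $\varepsilon$ while $\delta^{cq}\ge1-\varepsilon$;
2) $\delta^{fq}\ge\theta_k-\varepsilon$ with probability at least $1-\varepsilon$ if $k=2$, and at least $1/2-\varepsilon$ if $k\ge3$.

*Proof:* Fix $\gamma$ small in terms of $\varepsilon$, and take the sites of Section IV-A. Below, $O(d)$, $O(1)$ and $o(1)$ refer to $d\to\infty$ with $\gamma$ and $k$ fixed. We have $2d\le m=O(d)$ and $\ln(1/\beta)=O(d)$.

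*Step 1: The distribution.* Put

$$H=4(m-1)N^2\lceil e^{d^3}\rceil,\qquad\pi_{\rm bulk}=\frac{1-\alpha}{N},\qquad\pi_{\rm hub}=\frac\alpha H.$$

Choose $\alpha\in[d^{-3},2d^{-3}]$ so that $\ln\pi_{\rm bulk}/\ln\pi_{\rm hub}$ is irrational. This is possible because the ratio is continuous and strictly increasing in $\alpha$.

The $N$ *bulk maps* are $v\mapsto b_i+\pi_{\rm bulk}^{1/d}\,v$. Their ratio is at most $\gamma$, so they send $\Omega$ into the bulk sites.

The $H$ *hub maps* have ratio $\pi_{\rm hub}^{1/d}\le e^{-d^2}$. We choose them so that their images of $\Omega$ are disjoint, with $H/(2N^2)$ images in each axis site and $H/(4(m-1))$ in each guard site. There is room for this: by comparison of volumes, a maximal $11e^{-d^2}$-separated subset of a ball of radius $\beta/2$ has at least

$$(\beta e^{d^2}/22)^m\ge e^{2d(d^2-O(d))}\ge H$$

points.

The weights sum to 1, so these maps define an Ahlfors $d$-regular distribution $\mu$. The axis sites share mass $\alpha/2$ equally, and so do the guard sites.

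*Step 2: Choosing a scale.* Write the query as $x=\lim_i\phi_1\circ\dots\circ\phi_i(0)$, and let $W_i=\sum_{j\le i}\ln(1/\pi_{\phi_j})$. Every step of this random walk exceeds $\ln N$. The mean step is

$$\bar W=(1-\alpha)\ln\frac N{1-\alpha}+\alpha\ln\frac H\alpha=\ln N+O(1).$$

Let $a\in\{1,1/2\}$. Call a level $i$ *suitable* if $\phi_{i+1}$ is a bulk map and

$$N^\gamma\le ne^{-W_i}\le N^{a-\gamma}.$$

This confines $W_i$ to an interval of length $(a-2\gamma)\ln N$, so at most one level is suitable. By our choice of $\alpha$, Blackwell's theorem applies. As $n\to\infty$, the probability that a suitable level exists tends to

$$(1-\alpha)\frac{(a-2\gamma)\ln N}{\bar W}=a-2\gamma+o(1).\tag{12}$$

*Step 3: Occupancy of the sites.* Condition on a query that has a suitable level $i$. Apply the inverse of $\psi=\phi_1\circ\dots\circ\phi_i$ to the query and the data, which leaves all four costs unchanged.

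The images of $\Omega$ at level $i$ are disjoint, so the restriction of $\mu$ to $\psi(\Omega)$ is $e^{-W_i}\mu\circ\psi^{-1}$. After rescaling, the query therefore lies in a bulk site, and all data points in $\Omega$ lie in sites. The number of data points in any union $Z$ of sites is binomial with mean $\nu\mu(Z)$, where $\nu=ne^{-W_i}$.

We now bound the probability that each hypothesis of Lemma 4 fails.

- The site of $x$ is occupied with probability at most $\nu/N\le N^{-\gamma}$.
- Some axis site holds two points with probability at most $N^2(\nu/N^2)^2\le N^{-2\gamma}$.
- The third hypothesis concerns fewer than $2m$ counts, each with mean at least $\alpha N^\gamma/(4m)$. This is exponentially large in $d$, so by Chebyshev's inequality the hypothesis fails with probability $o(1)$.
- If $a=1/2$, some bulk site holds two points with probability at most $N(\nu/N)^2\le N^{-2\gamma}$.

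These bounds are uniform in $n$ and in the query. Lemma 4 and (12) with $a=1$ give the first claim, and also the second claim for $k=2$. With $a=1/2$ they give the second claim for $k\ge3$. ∎

We add three observations.

- The proof of Lemma 4 shows more than is stated for *closer + query*. Improving the rank of $z_k$ by even one place costs $1-O(\gamma)$.
- The resistant queries have $R_k/R_1\le1+\varepsilon$. The maximum likelihood estimate of LID, which is the reciprocal of the average of $\ln(R_k/R_i)$, is therefore at least $1/\varepsilon$ at these same queries.
- Theorem 2 does not conflict with the formal statements of [3]. The support of $\mu$ is nowhere dense, so the continuity hypothesis made there fails. The theorem shows that this hypothesis cannot be replaced by high dimensionality, even in the strong form of Ahlfors regularity.

*Corollary 1:* For every $k\ge2$, the critical budgets are those of Table I. They are unchanged if only self-similar Ahlfors regular distributions are admitted.

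*Proof:* The upper bounds follow from Theorem 1 and from $\delta^{cq}\le1$. By Theorem 2, any budget below 1 for *closer + query*, or below $\theta_k$ for *farther + query*, has a worst-case failure rate that stays bounded away from zero as $d\to\infty$. ∎

## V. Conclusion

Intrinsic dimensionality alone gives the attacker three different guarantees. Moving a data point becomes arbitrarily cheap. Demoting the nearest neighbor by moving the query requires a budget of $\theta_k$ in the worst case. Promoting a chosen neighbor can require moving essentially all the way to it.

These results are asymptotic and worst-case. The extremal distributions are synthetic, the sample sizes involved are very large, and we make no claim about how closely real feature vectors approach them.

### A. Adversarial Retrieval

A high LID estimate shows that neighbor distances are nearly tied, which is enough for an attack on the database. An assessment of query attacks must also examine the directions between the neighbors. Lemma 2 indicates what to look for: a tight cluster of neighbors, elongated in a direction along which the query has a large component.

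Two quantitative questions remain open. We do not know whether the factor $\ln d$ in Theorem 1 is necessary. Nor do we know whether the probability $1/2$ in Theorem 2 can be raised for $k\ge3$. In our construction it is limited by pairs of data points that share a bulk site. Neither question affects the critical budgets.

### B. Adversarial Classification

For $k=2$, the quantity $\delta^{fq}R_1$ is the distance from the query to the boundary of its Voronoi cell. This is the largest radius within which the 1-NN prediction stays constant under every labeling of the data. By Theorem 2, there are distributions of arbitrarily high dimension on which almost all predictions have such a certificate, at relative radius arbitrarily close to $(\sqrt3-1)/2$. By Theorem 1, at any fixed larger relative radius, the certified fraction of queries and dyadic sample sizes is $O((\ln d)/d)$ for every distribution of dimension at least $d$.
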